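# When Is the Quantized Toeplitz Covariance Estimator Positive Definite?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ruler-based estimator of a $d\times d$ Toeplitz covariance matrix is unbiased, but it need not be a covariance matrix. This paper locates the sample size at which it becomes one. For the full ruler, triangular dither with quantization level $\Delta$, and any continuous positive spectral density $f$, the transition is sharp and occurs at $n=2\big(1+\Delta^2/(4\min f)\big)^2\log d$. Without quantization the threshold is $2\log d$, whatever the condition number. Above the threshold we obtain the limits of both extreme eigenvalues and of the operator-norm error. The constant $2$ comes from errors that accumulate over all scales in the corners of the matrix and produce an arcsine law. For white data, we also find the threshold for the standard sparse rulers.

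## I. Introduction

Averaging the products of entries at a given distance is the standard way to estimate a Toeplitz covariance matrix $T$. The resulting estimator $\hat T$ needs only the entries indexed by a ruler $R$ [2], [3]. After a diagonal correction, it remains unbiased under dithered quantization [1]. However, it can have negative eigenvalues [4], and then it cannot be used directly for whitening or in a Gaussian likelihood.

Xu and Yang [1, Sec. IV-D] give the sufficient condition
$$n\ \ge\ C\,\frac{(\|T\|+\Delta^2)^2}{\lambda_{\min}(T)^2}\,\phi(R)\log d \tag{1}$$
for $\hat T$ to be positive definite with high probability. Here $n$ is the number of samples and $\phi(R)$ is the coverage coefficient of the ruler. They describe the condition as conservative. We ask where the transition actually takes place.

### A. Relations to Prior Art

The operator-norm bounds of Eldar, Li, Musco and Musco [2] and of [1] control the error through the supremum of its symbol. For the full ruler, they give positive definiteness at order $\log^2d$ samples, with a constant that grows with the condition number. Vinogradova, Couillet and Hachem [5] take the same route when $n$ is proportional to $d$. The function $y-\log(1+y)$ used below appears in their bound for the biased estimator. Cheng and Chen [6] obtain minimax rates, up to constants, for one-bit samples. None of these works locates the transition.

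For Toeplitz matrices with independent entries of equal variance, Meckes [7] found the order of the norm and Sen and Virág [8] found the constant. We use the latter result for sparse rulers. Under the full ruler, the corners of $\hat T-T$ are reflected Hankel matrices with dependent entries and unequal variances. Nishry and Paquette [9] bound the norms of Hankel matrices with independent Gaussian entries and general variances, up to an unspecified constant.

We borrow Lindeberg's replacement method [12], which is also used in [8]. Our averaging over windows is a discrete form of IMS localization from the theory of Schrödinger operators. The way the arcsine law arises parallels Muraki's monotone Brownian motion [13], although no result of that theory is needed.

### B. Our Contributions

*1) A sharp threshold.* For the full ruler, we determine the threshold with its exact dependence on the resolution. Compared with (1), one logarithm disappears, and so does the dependence on $\|T\|$.

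*2) Exact spectral limits.* When $n$ is proportional to $\log d$, we find the limits of $\lambda_{\max}(\hat T)$ and $\|\hat T-T\|$. When the ratio $n/\log d$ exceeds $2$, we also find the limit of $\lambda_{\min}(\hat T)$.

*3) An arcsine law.* For white data, the spectral measure at the first sensor converges to an arcsine law. This gives the exact distortion of the first entry of the precision matrix.

*4) Sparse rulers.* For the rulers $R_\alpha$ of [1], [2] and white data, (1) has the correct order, and we find the constant.

### C. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The map $\operatorname{avg}$ averages each diagonal of a matrix. It is the orthogonal projection onto Toeplitz matrices.

Vectors in $\mathbb C^d$ are extended by zero to $\mathbb Z$. The shift is $(Sv)_j=v_{j-1}$, and the symbol of $v$ is $\tilde v(\theta)=\sum_jv_je^{\mathrm ij\theta}$. Convolution with $v$ has norm $\sup|\tilde v|$. Integrals over $\theta$ use normalized Lebesgue measure.

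All limits are taken as $d\to\infty$, in probability for random quantities. The abbreviation w.h.p. means with probability tending to one. Constants $C,c$ depend only on the model and on the number $L$ defined below. Constants $C'$ may also depend on auxiliary parameters.

### D. Organization

Section II recalls the estimator. Section III states the results for the full ruler, and Section IV gives the multiscale argument behind them. Section V treats sparse rulers. The remaining proofs are in the appendix.

## II. Preliminaries

### A. Ruler-based Quantized Toeplitz Covariance Estimation

For $R\subset\{1,\dots,d\}$, let $r_s=\#\{j\in R:j+s\in R\}$. The set $R$ is a *ruler* if $r_s\ge1$ for $0\le s<d$. Its coverage coefficient is $\phi(R)=\sum_{s=1}^{d-1}1/r_s$, with each pair counted once. The full ruler has $r_s=d-s$ and $\phi(R)\sim\log d$.

Let $x^{(1)},\dots,x^{(n)}$ be independent copies of $x\sim\mathcal N(0,T)$. Each entry is quantized as
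$$\dot x_j=\Delta\Big(\Big\lfloor \frac{x_j+U_j+U_j'}{\Delta}\Big\rfloor+\frac12\Big),$$
where all $U_j,U_j'$ are independent and uniform on $[-\Delta/2,\Delta/2]$. For $\Delta=0$ we set $\dot x=x$. Given $x$, the entries of $\xi=\dot x-x$ are independent, and by [10],
$$|\xi_j|\le 3\Delta/2,\qquad \mathbb E[\xi_j\mid x]=0,\qquad \mathbb E[\xi_j^2\mid x]=\Delta^2/4. \tag{2}$$
The estimator of [1] is the symmetric Toeplitz matrix $\hat T=\operatorname{Toep}(\hat a)$ with
$$\hat a_s=\frac1{nr_s}\sum_{l=1}^n\ \sum_{j,\,j+s\in R}\dot x^{(l)}_j\dot x^{(l)}_{j+s}-\frac{\Delta^2}4\mathbf 1_{s=0}. \tag{3}$$

### B. Concentration of Symbols

**Lemma 1.** Let $x$ be a centered Gaussian vector whose covariance has bounded norm, and let $y$ be $x$ or $\dot x$. Put $Q(A)=\frac1n\sum_l y^{(l)\top}Ay^{(l)}-\mathbb E\,y^\top Ay$. Then
$$\mathbb P\{|Q(A)|>t\|A\|_F\}\le4e^{-cn\min(t,t^2)}. \tag{4}$$
If $J$ is an interval of integers and $\|\sum_{s\in J}e^{\mathrm is\theta}A_s\|_F\le\kappa$ for all $\theta$, then
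$$\Big\|\sup_\theta\Big|\sum_{s\in J}Q(A_s)e^{\mathrm is\theta}\Big|\Big\|_{L^p}\le C_p\,\kappa\,\frac{\log(2|J|)}{\sqrt n}. \tag{5}$$
If $z$ is a centered sub-Gaussian vector with bounded parameter and $b$ is deterministic, then
$$\Big\|\sup_\theta\Big|\sum_{s\in J}b_sz_se^{\mathrm is\theta}\Big|\Big\|_{L^p}\le C_p\|b\|\sqrt{\log(2|J|)}. \tag{6}$$

*Proof.* Expand $y^\top Ay$ in $x$ and $\xi$. Apply the Hanson–Wright inequality to the term quadratic in $x$. Conditionally on $x$, apply Hoeffding's inequality to the mixed term and the Hanson–Wright inequality to the term quadratic in $\xi$ [11]. By (2), each centered term has $L^p$ norm at most $Cp\|A\|_F$, and Bernstein's inequality gives (4).

The supremum of a trigonometric polynomial with frequencies in $J$ is at most twice its maximum on a grid of $\lceil4\pi|J|\rceil$ points. The maximal inequalities for sub-exponential and sub-Gaussian variables then give (5) and (6). ∎

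## III. Positive Definiteness under the Full Ruler

### A. Problem Description

**Problem 2.** Fix $\Delta\ge0$ and a continuous even function $f\ge0$ on the circle. Let $T_{jk}=\int f(\theta)e^{\mathrm i(j-k)\theta}$, and use the full ruler. Put $g=f+\Delta^2/4$, and write $f_\pm,g_\pm$ for the maxima and minima. Assume that $g_->0$ and
$$\frac{\log d}{n}\longrightarrow L\in(0,\infty).$$
For which $L$ is $\hat T$ positive definite w.h.p.?

### B. Extreme Eigenvalues of $\hat T$

Let $\psi(y)=y-\log(1+y)$, and let $h$ be the inverse of $\psi$ on $[0,\infty)$.

**Theorem 3.** Under the setting of Problem 2, the following hold.

(a) For every $L$, $\lambda_{\min}(\hat T)\le f_--g_-\sqrt{2L}+o(1)$. If $L<1/2$, then
$$\lambda_{\min}(\hat T)\longrightarrow f_--g_-\sqrt{2L}.$$

(b) For every $L$,
$$\lambda_{\max}(\hat T)\longrightarrow f_++g_+h(L),\qquad \|\hat T-T\|\longrightarrow g_+h(L).$$

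*Proof.* Section IV treats white Gaussian data. Appendix D extends the result to general $f$ and $\Delta$. ∎

Part (a) answers Problem 2.

**Corollary 4.** Suppose that $f_->0$ and $n/\log d\to\gamma\in(0,\infty)$, and put
$$\gamma_*=2\Big(1+\frac{\Delta^2}{4f_-}\Big)^2.$$
If $\gamma>\gamma_*$, then $\hat T$ is positive definite w.h.p. If $\gamma<\gamma_*$, then $\hat T$ has a negative eigenvalue w.h.p.

**Remark 5.** Without quantization, the threshold is asymptotic to $2\phi(R)$ for every continuous $f>0$. For fixed $\Delta>0$, all entries are $O(\sqrt{\log d})$ w.h.p. The results therefore also hold for a saturating quantizer with $\frac12\log_2\log d+O(1)$ bits per entry.

### C. The Arcsine Law and the Precision Matrix

**Theorem 6.** Under the setting of Problem 2, let $T=I$ and $\Delta=0$. The spectral measure of $\hat T$ at the first coordinate vector converges weakly, in probability, to the law with density
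$$\frac1{\pi\sqrt{2L-(\lambda-1)^2}},\qquad |\lambda-1|<\sqrt{2L}.$$
If $L<1/2$, then $(\hat T^{-1})_{11}\to(1-2L)^{-1/2}$.

*Proof.* See Appendix E. ∎

For example, with $n\sim4\log d$ this entry of the precision matrix is overestimated by the factor $\sqrt2$.

## IV. Multiscale Analysis of the Error

In this section and in Appendices A–C, the samples are Gaussian and unquantized, and $\log d/n\to L$. We write $e_s=\hat a_s-\mathbb E\hat a_s$ and $E=\operatorname{Toep}(e)$.

### A. Shells and Layers

**Definition 7.** The *depth* of an index is $\operatorname{dep}(j)=\min(j,d+1-j)$. *Shell* $i$ consists of the indices with depth in $[2^i,2^{i+1})$, and $\Pi_i$ is its coordinate projection. A *layer* $\mathcal I$ is a set of consecutive nonempty shells. We write $E_{\mathcal I}$ for the corresponding principal block of $E$, and put
$$\tau_{\mathcal I}=\frac{|\mathcal I|\log2}{n},\qquad t_{\mathcal I}=\frac{(\max\mathcal I)\log 2}{n},\qquad E^{[D]}_{\mathcal I}=\sum_{i,j\in\mathcal I}\Big(1-\frac{|i-j|}D\Big)_+\Pi_iE\Pi_j.$$

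Depth controls the number of products averaged in an entry, because
$$d-|j-k|\ge\max\{\operatorname{dep}(j),\operatorname{dep}(k)\}. \tag{7}$$

The next three lemmas are proved in Appendices A, B and C, respectively.

**Lemma 8.** Suppose that the covariance has bounded norm, and fix an integer $D\ge1$. W.h.p., $\|E\|\le C$ and every layer satisfies
$$\|E_{\mathcal I}-E_{\mathcal I}^{[D]}\|\le C\big(D^{-1}+\sqrt{\tau_{\mathcal I}}\big).$$

**Lemma 9.** Let $T=I$ and $\epsilon>0$. W.h.p., every layer satisfies
$$\|E_{\mathcal I}\|\le h(t_{\mathcal I})+\epsilon+C\sqrt{\tau_{\mathcal I}}.$$
If $L<1/2$, then w.h.p. every layer also satisfies
$$\lambda_{\min}(E_{\mathcal I})\ge-\sqrt{2t_{\mathcal I}}-\epsilon-C\sqrt{\tau_{\mathcal I}}.$$

**Lemma 10.** Let $T=I$ and fix $\eta>0$. Let $\mathcal I$ and $M$ be deterministic, with $2^{\min\mathcal I}\ge Md^\eta$. Let $B$ be the block of $E$ with rows in $\mathcal I$ and columns of depth at most $M$. Then
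$$\|B^\top B-\tau_{\mathcal I}I\|=o(1),\qquad \|E_{\mathcal I}B\|\le C\tau_{\mathcal I}+o(1). \tag{8}$$
Moreover, uniformly over $v$ and $|\omega|=1$,
$$\|(S-\omega)Bv\|\le C\|(S-\omega)v\|+o(1)\|v\|. \tag{9}$$

Informally, (8) says that eliminating a thin layer from $zI+E$ replaces $z$ by $z-\tau/z$. This lowers $z^2$ by about $2\tau$, and the values of $\tau$ add up to $L$. Lemma 9 ensures that every pivot block remains positive definite along the way. We now make this precise.

### B. Spectral Edges for White Data

**Theorem 11.** Let $T=I$.

(a) $\|E\|\le h(L)+o(1)$. If $L<1/2$, then $\lambda_{\min}(E)\ge-\sqrt{2L}-o(1)$.

(b) Fix $|\omega|=1$ and $\epsilon>0$. W.h.p. there are unit vectors $v_\pm\in\mathbb C^d$ with $\|(S-\omega)v_\pm\|\le\epsilon$ such that
$$v_-^*Ev_-\le-\sqrt{2L}+\epsilon,\qquad v_+^*Ev_+\ge h(L)-\epsilon.$$

*Proof.* **1) Separating the layers.** Fix a large integer $K$. Divide the shells into consecutive groups, numbered $1,\dots,K^2$, whose sizes differ by at most one. Let $\Theta_r$ project onto the groups whose number is congruent to $r$ modulo $K$, and put $P_r=I-\Theta_r$. Then
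$$\frac1K\sum_rP_rEP_r=\Big(1-\frac2K\Big)E+\frac1K\sum_r\Theta_rE\Theta_r. \tag{10}$$
This differs from $E$ by at most $3\|E\|/K$. By Lemma 8, it suffices for (a) to bound each $P_rEP_r$.

For a given $r$, the retained shells form layers $\mathcal I_0<\dots<\mathcal I_m$, with $m\le K$. Their parameters satisfy $\tau_k\le2L/K$ and $t_k-t_{k-1}\ge\tau_k$. Let $E_k$ be the block on $\mathcal I_k$, and let $E_{\le k}$ be the block on $\mathcal I_0\cup\dots\cup\mathcal I_k$. Let $B_k$ have rows in $\mathcal I_k$ and columns in the earlier layers. Lemma 10 applies to $B_k$ with $\eta=1/(2K^2)$.

Suppose that $z>0$ and $zI+E_k\succeq\delta I$. The identity $z(zI+E_k)^{-1}=I-(zI+E_k)^{-1}E_k$ and (8) give
$$\big\|z\,B_k^\top(zI+E_k)^{-1}B_k-\tau_kI\big\|\le C\delta^{-1}K^{-3/2}+o(1). \tag{11}$$

**2) Proof of (a).** Let $w(t)=h(t)$, or let $w(t)=\sqrt{2t}$ if $L<1/2$. In both cases $(w^2)'\ge2$, since $(h^2)'=2(1+h)$. Fix $\epsilon\in(0,1)$ and define $z_k>0$ by
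$$z_k^2=w(t_k)^2+\epsilon(1+k/K).$$
Then $z_k^2-z_{k-1}^2\ge2\tau_k+\epsilon/K$. Also $z_k-w(t_k)\ge2\delta$, for some $\delta>0$ depending only on $\epsilon$ and $L$.

For large $K$, Lemma 9 gives $z_kI+E_k\succeq\delta I$ w.h.p. Increasing $K$ if necessary, (11) gives
$$\|B_k^\top(z_kI+E_k)^{-1}B_k\|\le\frac{\tau_k+\epsilon/(2K)}{z_k}\le\frac{z_k^2-z_{k-1}^2}{2z_k}\le z_k-z_{k-1}.$$
Hence the Schur complement of $z_kI+E_k$ in $z_kI+E_{\le k}$ dominates $z_{k-1}I+E_{\le k-1}$. By induction, $z_mI+E_{\le m}\succeq0$.

Now $z_m^2\le w(L)^2+2\epsilon+o(1)$. Apply (10), let $K\to\infty$, and then let $\epsilon\to0$. For $w=h$, the same argument applies to $-E$. This proves (a).

**3) Construction of $v_-$.** Take $r=0$. There are $K$ layers, and each $\tau_k$ tends to $\tau=L(K-1)/K^2$. Put $\nu_k=\sqrt{(k+1)/K}$. Let $v_0$ be proportional to $(\omega^{-j})_{1\le j\le\log d}$, with $\|v_0\|^2=\nu_0$. Then $\|(S-\omega)v_0\|\to0$. Also $v_0^*Ev_0\to0$, because the entries involved have variance $O(1/d)$.

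For $1\le k<K$, write $v_{<k}=v_0+\dots+v_{k-1}$ and define
$$v_k=-\Big(\frac{\nu_k-\nu_{k-1}}{\tau\nu_{k-1}}\Big)^{1/2}B_kv_{<k}.$$
By (8) and induction, the following hold up to $o(1)$:
$$\|v_k\|^2=\nu_k-\nu_{k-1},\qquad v_k^*Ev_{<k}=-\sqrt{\tau\nu_{k-1}(\nu_k-\nu_{k-1})},\qquad |v_k^*Ev_k|\le C\sqrt\tau\,(\nu_k-\nu_{k-1}).$$
Thus $v=\sum_kv_k$ has norm $1+o(1)$, and
$$v^*Ev=-2\sqrt{\frac\tau K}\sum_{k=1}^{K-1}\big(\sqrt{k^2+k}-k\big)^{1/2}+O(K^{-1/2})+o(1).$$
Since $\sqrt{k^2+k}-k\to1/2$, the main term tends to $-\sqrt{2L}$ as $K\to\infty$. By (9), $\|(S-\omega)v\|\to0$ for each fixed $K$. Take $v_-=v/\|v\|$ with $K$ large.

**4) Construction of $v_+$.** Let $v=d^{-1/2}(e^{-2\pi\mathrm ijk/d})_j$. The matrix $vv^*$ is Toeplitz, so $1+v^*Ev=\frac1n\sum_l|v^*x^{(l)}|^2$. For $0<k<d/2$, these quantities are independent averages of $n$ standard exponential variables. The same holds for $-d/2<k<0$.

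By Cramér's theorem, each exceeds $1+y$ with probability $e^{-n\psi(y)+o(n)}$, for fixed $y>0$. In one of the two ranges, a positive fraction of the $k$ satisfy $\|(S-\omega)v\|\le\epsilon$. If $y<h(L)$, one of these has $v^*Ev>y$ w.h.p. ∎

## V. Positive Definiteness under the Sparse Ruler $R_\alpha$

Fix $\alpha\in[1/2,1)$. As in [1], assume that $m=d^\alpha$ and $q=d^{1-\alpha}$ are integers, and let $R_\alpha=\{1,\dots,m\}\cup\{q,2q,\dots,mq\}$.

We use the following case of [8, Theorem 1]. If $z_0,\dots,z_{d-1}$ are independent standard Gaussian variables, then the extreme eigenvalues of $\operatorname{Toep}(z)/\sqrt{2d\log d}$ converge to $\pm c_{\rm SV}$. Here $c_{\rm SV}=0.8288\ldots$ is the squared $2\to4$ norm of the sine kernel.

**Theorem 12.** Let $T=\sigma^2I$ with $\sigma>0$, fix $\Delta\ge0$, and use the ruler $R_\alpha$. Then $\phi(R_\alpha)\sim d^{2-2\alpha}$. If $\phi(R_\alpha)\log d/n\to L\in(0,\infty)$, the extreme eigenvalues of $\hat T$ converge to
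$$\sigma^2\pm c_{\rm SV}\big(\sigma^2+\Delta^2/4\big)\sqrt{2L}.$$
The threshold, in the sense of Corollary 4, is therefore
$$n=2c_{\rm SV}^2\Big(1+\frac{\Delta^2}{4\sigma^2}\Big)^2\phi(R_\alpha)\log d.$$

*Proof.* See Appendix F. ∎

Thus the factor $\log d$ in (1) is necessary for each $\alpha<1$, although it is unnecessary for the full ruler. In both cases, quantization multiplies the threshold by the same factor.

## VI. Conclusion

For the full ruler, the estimator becomes positive definite at $2(1+\Delta^2/(4f_-))^2\log d$ samples. Its two spectral edges follow different laws. The upper edge is attained by a large deviation at a single Fourier vector. The lower edge is attained by a vector spread over all scales of depth.

The results are asymptotic and concern a fixed continuous spectral density. We have not determined the limit of $\lambda_{\min}(\hat T)$ for $L\ge1/2$, the behavior at the threshold itself, or the sparse-ruler threshold for nonwhite data.

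## Appendix

### A. Proof of Lemma 8

Let $J\subset\{0,\dots,d-1\}$ be an interval, and let $N\le4d$ be a positive integer. Call $(J,N)$ *admissible* if $|J|\le N$ and $d-s\ge N/4$ on $J$. Write $e_J=e\mathbf 1_J$.

**Lemma 13.** W.h.p., for every admissible $(J,N)$ and every $v$ supported on $M$ consecutive integers,
$$\sup|\tilde e_J|\le C,\qquad \|e_J*v\|^2\le C\Big(\frac MN+\frac1n\Big)\|v\|^2, \tag{12}$$
$$\int|\tilde e_J|^4|\tilde v|^2\le C\,\frac{\log^2n}{n^2}\|v\|^2\qquad\text{if }M\le N/n^2. \tag{13}$$

*Proof.* Put $\theta_k=\theta+2\pi k/N$. Let $\Gamma\subset\{1,\dots,N\}$ have at most $n$ elements, and let $b\in\mathbb C^\Gamma$ be a unit vector. Then $\sum_kb_k\tilde e_J(\theta_k)=\sum_{s\in J}y_se_s$, where $\sum_{s\in J}|y_s|^2\le N$ by Parseval's identity. This is a form $Q(A)$ with $\|A\|_F^2=\sum_s|y_s|^2/(d-s)\le4$. By (4) and a $\frac12$-net of size $25^n$,
$$\sum_{k\in\Gamma}|\tilde e_J(\theta_k)|^2\le16t^2 \tag{14}$$
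fails with probability at most $4\cdot25^ne^{-cnt}$, for $t\ge1$.

Take a union bound over the $O(d^3)$ admissible pairs, a grid of $d^2$ values of $\theta$, and the following sets $\Gamma$:

- the set $\{1,\dots,\min(n,N)\}$;
- if $N\ge n^2$, all subsets of $\{1,\dots,n^2\}$ of size $k_0=\lfloor n/\log n\rfloor$, of which there are at most $e^{2n}$.

Since $\log d=O(n)$, a large constant $t$ suffices. The grid bound gives $\sup|\tilde e_J|\le C$. By Bernstein's inequality for trigonometric polynomials, $\tilde e_J$ is then $Cd$-Lipschitz, so (14) extends to all $\theta$ with a larger constant.

Suppose that $N\ge n^2$, and consider the numbers $|\tilde e_J(\theta_k)|^2$ for $k\le n^2$. The $k_0$ largest have sum at most $C$, and each of the others is at most $C/k_0$. Hence $\sum_{k\le n^2}|\tilde e_J(\theta_k)|^4\le C\log^2n$.

Now integrate over $\theta$ in an arc of length $2\pi/N$. Every arc of length at most $2\pi n/N$ carries $\int|\tilde e_J|^2\le C/N$. If $N\ge n^2$, every arc of length $2\pi n^2/N$ carries $\int|\tilde e_J|^4\le C\log^2n/N$.

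For $M_1\ge M$, divide the circle into $\lceil M_1\rceil$ equal arcs. The large sieve inequality [15] bounds the sum of the maxima of $|\tilde v|^2$ on these arcs by $CM_1\|v\|^2$. Taking $M_1=\max(M,N/n)$ gives (12), and taking $M_1=N/n^2$ gives (13). ∎

Let $j\le i$, and write $\Pi_{\le j}=\sum_{k\le j}\Pi_k$. The rows and the columns of $\Pi_iE\Pi_{\le j}$ each split into two intervals. By (7), the lags in each of the four resulting blocks form an interval $J$ that is admissible with $N=2^{i+2}$. That block is a restriction of a convolution whose symbol has modulus at most $|\tilde e_J|+|\tilde e_{J\setminus\{0\}}|$. Thus (12) gives
$$\|\Pi_iE\Pi_{\le j}\|\le C\big(2^{-(i-j)/2}+n^{-1/2}\big). \tag{15}$$

The matrix $E_{\mathcal I}-E^{[D]}_{\mathcal I}$ has blocks $\min(1,|i-j|/D)\,\Pi_iE\Pi_j$. For $k<\log_2n$, its $k$th block diagonal has norm at most $C(k/D)2^{-k/2}$. These norms sum to at most $C/D$.

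The part with $i-j\ge\log_2n$ consists of at most $|\mathcal I|$ block rows. They have orthogonal ranges, and each has norm at most $Cn^{-1/2}$ by (15). This part and its transpose therefore have norm at most $C\sqrt{\tau_{\mathcal I}}$, which proves the second assertion.

For the first assertion, take $D=1$ and all shells. The matrix $E^{[1]}_{\mathcal I}$ is block diagonal and is bounded by (15). ∎

### B. Proof of Lemma 9

**1) Two tail bounds.** Let $V$ be real positive semidefinite with $\|V\|_F\le\sqrt2$. Let $W=\operatorname{avg}(V)$ have eigenvalues $\mu_j$, and put
$$X=\tfrac12\operatorname{tr}(VE)=\frac1{2n}\sum_l\big(x^{(l)\top}Wx^{(l)}-\operatorname{tr}W\big).$$
Then $\log\mathbb Ee^{-n\lambda X}=\frac n2\sum_j\psi(\lambda\mu_j)$. We claim that
$$\mathbb P\{X\le-y\}\le e^{-ny^2/2}\qquad\text{for }0\le y\le1, \tag{16}$$
$$\mathbb P\{|X|\ge y\}\le2e^{-n\psi(y)}\qquad\text{for }y\ge0,\text{ if }\|W\|\le1. \tag{17}$$

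The function $\psi(y)/y^2=\int_0^1s(1+sy)^{-1}ds$ decreases on $(-1,\infty)$ and equals $1/2$ at zero. If $\|W\|\le1$, then $\sum\mu_j^2\le2$ gives $\frac12\sum_j\psi(\lambda\mu_j)\le\psi(-|\lambda|)$ for $|\lambda|<1$. Chernoff's bound with $|\lambda|=y/(1+y)$ proves (17).

For (16), let $a$ and $b$ be the Frobenius norms of the positive and negative parts of $W$. Since $\operatorname{avg}$ is an orthogonal projection and $V\succeq0$,
$$a^2+b^2=\operatorname{tr}(WV)\le\sqrt2\,a.$$
In particular, $b^2\le1/2$. For $0\le\lambda\le1$, monotonicity gives $\sum_j\psi(\lambda\mu_j)\le\lambda^2\big(a^2/2+\psi(-b)\big)$. The bracket is at most $1$:

- If $b\le2/3$, then $\psi(-b)\le b^2$, because $\psi(-2/3)=\log3-2/3<4/9$. The bracket is then at most $\sqrt2a-a^2/2\le1$.
- If $b>2/3$, then $a(\sqrt2-a)>4/9$, so $a^2/2<4/9$. Also $\psi(-b)\le\psi(-1/\sqrt2)<0.53<5/9$.

Chernoff's bound with $\lambda=y$ proves (16).

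**2) Reduction to short layers.** We have
$$E^{[D]}_{\mathcal I}=\frac1D\sum_{\mathcal W}E_{\mathcal I\cap\mathcal W},$$
where $\mathcal W$ runs over all sets of $D$ consecutive integers. Each shell lies in exactly $D$ of them. By Lemma 8 with $D$ large, it suffices to treat layers of at most $D$ shells. For these we prove the asserted bounds without the term $C\sqrt{\tau_{\mathcal I}}$, and with $C\epsilon$ in place of $\epsilon$.

For such a layer, put $N=2^{\max\mathcal I}$, $t=\log N/n$ and $H=N/2^D$. Its depths lie in $[2H,2N)$. Layers with bounded $N$ have bounded size and entries tending to zero, so we may assume that $N$ is large.

**3) Localization in frequency.** Call a unit vector $u$ an *$A$-packet at $\omega$* if it is supported on depths in $[H,3N]$ and $\|(S-\omega)u\|\le A/N$, where $|\omega|=1$.

Let $\chi$ be a tent function of unit norm supported on $|k|<H$, so that $\|S\chi-\chi\|\le C/H$. For a unit vector $v$ in the layer, put $v_\theta=\sum_k\chi_ke^{\mathrm ik\theta}S^kv$. It is supported on depths in $[H,3N]$. Since $E$ is Toeplitz,
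$$\int v_\theta^*Ev_\theta=v^*Ev,\qquad\int\|v_\theta\|^2=1,\qquad\int\|(S-e^{-\mathrm i\theta})v_\theta\|^2\le C/H^2.$$
The values of $\theta$ for which $v_\theta$ is not a multiple of an $A$-packet therefore carry mass at most $C4^D/A^2$. Since $\|E\|\le C$, it suffices to bound $u^*Eu$ over $A$-packets, for a large constant $A$.

Every $A$-packet is a $2A$-packet at an $N$th root of unity $\omega$. For such a packet, $(\omega^ju_j)_j$ is supported on at most two intervals of total length at most $6N$. Its increments have norm at most $2A/N$. By the discrete Poincaré inequality, averaging it over subintervals of length about $\epsilon N/A$ changes it by $O(\epsilon)$. The averaged vectors lie in a space of bounded dimension. Hence, for each $\omega$, the $2A$-packets contain an $O(\epsilon)$-net of size at most $C'$. It remains to bound $u^*Eu$ at these $C'N$ points.

**4) Separating a packet from its conjugate.** For a net point $u$ at $\omega$, put
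$$V=uu^*+\bar uu^\top,\qquad U=\operatorname{avg}(uu^*).$$
Then $X=u^*Eu$, $W=U+\bar U$ and $\|U\|\le\|U\|_F\le1$. We show that
$$\|V\|_F^2\le2+2\delta^2,\qquad\|W\|\le1+2\delta,\qquad\text{where }\ \delta=\frac{C'}{N|1-\omega^2|}. \tag{18}$$
The identity $u^\top u=(Su)^\top Su$ gives $|u^\top u|\le\delta$. This proves the first bound, since $\|V\|_F^2=2+2|u^\top u|^2$.

For the second bound, write
$$U_{jk}=\mu(j-k),\qquad \mu(s)=\frac{\rho(s)}{d-|s|},\qquad \rho(s)=\sum_ju_j\bar u_{j-s}.$$
We have $|\rho|\le1$ and $|\rho(s+1)-\bar\omega\rho(s)|\le2A/N$. The support of $\rho$ lies in three intervals of length $O(N)$, and $d-|s|\ge H$ on this support by (7). With $\mu$ extended by zero, it follows that
$$|\mu(s)|\le C'/N,\qquad|\mu(s+1)-\bar\omega\mu(s)|\le C'/N^2.$$

Now $(U\bar U)_{jk}=\sum_{l=1}^db_l$, where $b_l=\mu(j-l)\overline{\mu(l-k)}$. Only $O(N)$ terms are nonzero, and
$$|b_l|\le C'/N^2,\qquad |b_{l+1}-\omega^2b_l|\le C'/N^3.$$
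Summing gives $|(1-\omega^2)(U\bar U)_{jk}|\le C'/N^2$. Each row and column of $U\bar U$ has $O(N)$ nonzero entries, so $\|U\bar U\|=\|\bar UU\|\le\delta$.

Let $Wy=\lambda y$ with $\|y\|=1$. Applying $U$ gives $(|\lambda|-1)\|Uy\|\le\delta$, and the same holds for $\bar U$. Since $\|Uy\|+\|\bar Uy\|\ge|\lambda|$, we obtain $|\lambda|\le1+2\delta$. This proves (18).

**5) The union bound.** Only boundedly many roots of unity have $2\delta>\epsilon$. At their net points, (4) gives $|u^*Eu|\le\epsilon$, except with probability exponentially small in $n$.

At the other net points, apply (16) and (17) to $V/(1+\epsilon)$. There are at most $C'e^{nt}$ such points, and
$$\psi(h(t)+\epsilon)\ge t+\psi(\epsilon),\qquad \tfrac12(\sqrt{2t}+\epsilon)^2\ge t+\tfrac12\epsilon^2.$$
If $L<1/2$ and $\epsilon$ is small, then $\sqrt{2t}+\epsilon\le1$, as (16) requires. The total failure probability is therefore exponentially small in $n$. There are only $O(n)$ short layers for fixed $D$, so the lemma follows. ∎

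### C. Proof of Lemma 10

Put $N_1=2^{\min\mathcal I}$. We first consider $v$ supported on $[1,M]$. The reflection $j\mapsto d+1-j$ preserves $E$ and covers the other end.

**1) Replacing blocks by convolutions.** Let $\Omega=[a_1,a_2]$ be an interval of row indices in the layer. We also regard it as an interval of lags. Then
$$\mathbf 1_\Omega Ev-e_\Omega*v=\mathbf 1_\Omega\big(e_{[a_1-M,a_1)}*v\big)-\mathbf 1_{(a_2,\infty)}\big(e_{\Omega\cap(a_2-M,a_2]}*v\big).$$
Each convolution on the right uses at most $M$ lags, all with $d-s\ge N_1-1$. Apply (5) with $\kappa^2\le2d^{-\eta}$ and a large $p$. W.h.p., for all such $\Omega$ and $v$,
$$\|\mathbf 1_\Omega Ev-e_\Omega*v\|\le d^{-\eta/3}\|v\|. \tag{19}$$

Let $\Omega_+$ be the set of rows of the layer that exceed $(d+1)/2$. The other rows involve only lags at most $d/2$. By (12) with $N=d$, they contribute $o(1)\|v\|$. Thus $Bv$, $\mathbf 1_{\Omega_+}Ev$ and $e_{\Omega_+}*v$ agree up to $o(1)\|v\|$.

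**2) Approximate isometry.** For any $v$ supported on $M+1$ consecutive integers,
$$\|e_{\Omega_+}*v\|^2=\int Z|\tilde v|^2,\qquad Z(\theta)=\sum_{\substack{s,s'\in\Omega_+\\|s-s'|\le M}}e_se_{s'}\cos((s-s')\theta).$$
These $e_s$ are uncorrelated, with variances $1/(n(d-s))$. Hence $\mathbb EZ(\theta)=\tau_{\mathcal I}+O(1/n)$.

Fix $\theta$. For $s\in\Omega_+$, put $y_s=\sum_{s'\in\Omega_+,\,|s-s'|\le M}e_{s'}\cos((s-s')\theta)$. Then
$$\|y\|\le\sqrt{2M+1}\,\sup|\tilde e_{\Omega_+}|,\qquad\frac{\partial Z}{\partial x_j^{(l)}}=\frac2n\sum_{s\in\Omega_+}y_s\,\frac{x^{(l)}_{j+s}+x^{(l)}_{j-s}}{d-s}.$$
By (5), the $L^p$ norm of $\|y\|$ is at most $C_p\sqrt M\log d$.

Group the lags by $N\le d-s<2N$, for dyadic $N\ge N_1/4$. By (7), such a group involves only the restriction $x^{(l,N)}$ of $x^{(l)}$ to depths below $2N$. Its contribution to the gradient in $x^{(l)}$ has norm at most $\frac4{nN}\|y\|\sup|\tilde x^{(l,N)}|$. By (6), this supremum has $L^p$ norm at most $C_p\sqrt{N\log d}$. Hölder's inequality and summation over $l$ and $N$ give
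$$\big\|\,\|\nabla Z\|\,\big\|_{L^p}\le C_p\,d^{-\eta/2}\log^{3/2}d.$$

Pisier's inequality [14] states that $\|Z-\mathbb EZ\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla Z\|\,\big\|_{L^p}$ for a smooth function of a standard Gaussian vector. Since $Z$ has degree at most $M$ in $\theta$, a large $p$ and a grid of $O(M)$ points give $\sup_\theta|Z-\tau_{\mathcal I}|\to0$.

The two ends map, up to $o(1)$, into $\Omega_+$ and its reflection, which are disjoint. This proves the first part of (8). Convolution commutes with $S$, so the same estimate applied to $(S-\omega)v$ proves (9).

**3) The product $E_{\mathcal I}B$.** Let $i,j\in\mathcal I$. As in Appendix A, $\Pi_iE\Pi_j$ splits into four restricted convolutions, whose lag intervals $J$ are admissible with $N=2^{\max(i,j)+2}$. Each of the two intervals $\Omega$ forming shell $j$ is itself admissible, with $N=2^j$. By (12) and (19), $\|\Pi_iE\Pi_jEv\|$ is at most $Cd^{-\eta/3}\|v\|$ plus boundedly many terms of the form
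$$\Big(\int|\tilde e_J|^2|\tilde e_\Omega|^2|\tilde v|^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality and (13), each term is at most $C\|v\|\log n/n$. Hence, for fixed $D$,
$$\|E_{\mathcal I}^{[D]}B\|^2\le CD^2\,|\mathcal I|\,\frac{\log^2n}{n^2}\longrightarrow0.$$
Lemma 8 now gives $\|E_{\mathcal I}B\|\le C(D^{-1}+\sqrt{\tau_{\mathcal I}})\sqrt{\tau_{\mathcal I}}+o(1)$. Since $D$ is arbitrary, (8) follows. ∎

### D. Proof of Theorem 3

**1) Replacing the quantization noise.** Put $\beta=\log^2d$ and $\Phi(A)=\beta^{-1}\log\operatorname{tr}e^{\beta A}$. Then $|\Phi-\lambda_{\max}|\le1/\log d$. By Duhamel's formula and Hölder's inequality, the $k$th derivative of $\operatorname{tr}e^{\beta A}$ is at most $\beta^k\operatorname{tr}e^{\beta A}$ in directions of unit operator norm. Thus, if $\varphi$ has three bounded derivatives, $\Psi=\varphi\circ\Phi$ satisfies
$$|\mathrm D^k\Psi(A)[H_1,\dots,H_k]|\le C'\beta^2\prod_i\|H_i\|,\qquad1\le k\le3. \tag{20}$$

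We compare $x+\xi$ with $x+\zeta$, where $\zeta\sim\mathcal N(0,\frac{\Delta^2}4I)$ is independent of everything else. Let $N_0=\lceil\log^{10}d\rceil$. Obtain $\hat T^\circ$ from $\hat T$ by resetting the lags with $d-s<N_0$ to their true values. By (5), in both models,
$$\mathbb E\|\hat T-\hat T^\circ\|\le C(\log N_0)^{3/2}n^{-1/2}\longrightarrow0.$$

Replace the variables $\xi_j^{(l)}$ by $\zeta_j^{(l)}$ one at a time. As a function of the noise value $t$ at position $(l,j)$,
$$\hat T^\circ=A+tH+\frac{t^2}{nd}I.$$
Here $H$ is Toeplitz, with entry $(y_{j+s}+y_{j-s})/(n(d-s))$ at each retained lag, and $y$ is the current $l$th sample with $t=0$. By (7), this entry vanishes unless $d-s\ge\operatorname{dep}(j)$. The vector $y$ is sub-Gaussian by (2), so (6) gives
$$\big\|\,\|H\|\,\big\|_{L^3}\le C\kappa_j,\qquad \kappa_j=\big(n\max\{\operatorname{dep}(j),N_0\}\big)^{-1/2}.$$
Also $1/(nd)\le\kappa_j^2$.

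Given the unquantized samples and all other noise values, $\xi_j^{(l)}$ and $\zeta_j^{(l)}$ have the same first two moments. Let $A_0$ be deterministic and symmetric. By Taylor's formula and (20), one replacement changes $\mathbb E\Psi(A_0\pm\hat T^\circ)$ by at most $C'\beta^2\kappa_j^3$. The total change is at most $C'\beta^2(nN_0)^{-1/2}$, which tends to zero.

Every assertion of the theorem is determined by quantities of the form $\lambda_{\max}(A_0\pm\hat T)$. We may therefore assume that the observed vector $y$ is Gaussian with spectral density $g$. Then $\hat T=T+E(y)$, where $E(y)$ is the centered matrix of lag averages formed from $n$ copies of $y$.

**2) Approximation by a filter.** Fix $0<\epsilon<\min(1,g_-)$. By the Weierstrass and Fejér–Riesz theorems, there is a real sequence $b=(b_0,\dots,b_q)$ with $g-\epsilon\le|\tilde b|^2\le g$. Define the $d\times(d+q)$ matrix $F$ by $(Fw)_j=\sum_ib_iw_{j+i}$.

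We may write $y=Fw+\sqrt\epsilon\,y'$. Here $w\sim\mathcal N(0,I_{d+q})$, and $y'$ is an independent Gaussian vector whose covariance has norm at most $1$. Polarization gives
$$E(y)-E(Fw)=\epsilon E(y')+\tfrac{\sqrt\epsilon}2\big[E(Fw+y')-E(Fw-y')\big].$$
By Lemma 8, this has norm at most $C\sqrt\epsilon$ w.h.p.

The matrix $E(Fw)-FE(w)F^\top$ is Toeplitz. Its entry at lag $s$ is a sum over $(i,k)$, with weights $b_ib_k$, of centered differences of two averages. One average uses all products of entries of $w$ at lag $|s+k-i|$, of which there are at most $d-s+2q$. The other uses $d-s$ of these products.

The quadratic form giving this difference has squared Frobenius norm at most $2q/(d-s)^2$. For fixed $(i,k)$, each lag of $w$ occurs for at most two values of $s$. Thus (5) applies on $N\le d-s<2N$ with $\kappa\le C'N^{-1/2}$. Summing over dyadic $N$ gives $\mathbb E\|E(Fw)-FE(w)F^\top\|\le C'n^{-1/2}$.

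Since $\|FF^\top-T-\frac{\Delta^2}4I\|\le\epsilon$, we obtain w.h.p.
$$\hat T-T=FE(w)F^\top+O(\sqrt\epsilon),\qquad\hat T+\tfrac{\Delta^2}4I=F\big(I+E(w)\big)F^\top+O(\sqrt\epsilon). \tag{21}$$

**3) The limits.** The spectrum of $FF^\top$ lies in $[g_--\epsilon,g_+]$. Combine (21) with Theorem 11(a), and let $\epsilon\to0$. This gives the upper bounds in (b) and, for $L<1/2$, the lower bound in (a).

For the opposite bounds, fix $\omega=e^{\mathrm i\theta}$. Take $v=v_\pm\in\mathbb C^{d+q}$ from Theorem 11(b), with tolerance $\epsilon'$. Since $v$ vanishes beyond $d+q$ and $\|(S-\omega)v\|\le\epsilon'$, its last $q$ entries have norm at most $C'\epsilon'$. Its restriction $v'$ to the first $d$ coordinates therefore satisfies
$$\|F^\top v'-\tilde b(\theta)v\|=\Big\|\sum_ib_iS^iv'-\tilde b(\theta)v\Big\|\le C'\epsilon'.$$
Test (21) against $v'$. Use a minimizer $\theta$ of $g$ for $v_-$, and a maximizer for $v_+$. Letting $\epsilon'\to0$ and then $\epsilon\to0$ gives the remaining bounds. ∎

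### E. Proof of Theorem 6

Work on the event $\|E\|\le C_0$ from Lemma 8, and fix $z$ with $\sqrt{z^2-2L}>C_0+3$. Use the layers from the proof of Theorem 11 with $r\not\equiv1$, so that index $1$ is retained. Put
$$G_k(z')=\big((z'I+E_{\le k})^{-1}\big)_{11}.$$
We have $z'-\tau_k/z'=\sqrt{z'^2-2\tau_k}+O(K^{-2})$. The Schur complement formula and (11) therefore give, w.h.p. and uniformly for $z'\ge C_0+2$,
$$G_k(z')=G_{k-1}\big(\sqrt{z'^2-2\tau_k}\big)+O(K^{-3/2}).$$
Lemma 9 gives $\|E_0\|=O(K^{-1/2})$, so $G_0(z')=1/z'+O(K^{-1/2})$. Since $\sum_{k\ge1}\tau_k=L+O(1/K)$, iteration yields
$$G_m(z)=(z^2-2L)^{-1/2}+O(K^{-1/2}).$$

To restore the deleted groups, let $\delta_1$ be the first coordinate vector and put $y=(zI+E)^{-1}\delta_1$. Then $\|y\|\le1$, so $\|\Theta_ry\|^2\le1/(K-1)$ for some $r\not\equiv1$. For this $r$,
$$P_r(zI+E)P_ry=\delta_1-P_rE\Theta_ry,$$
and hence $y_1=G_m(z)+O(K^{-1/2})$. Letting $K\to\infty$ shows that $((zI+E)^{-1})_{11}\to(z^2-2L)^{-1/2}$ for all large $z$.

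This limit is the Stieltjes transform of the arcsine law on $[-\sqrt{2L},\sqrt{2L}]$. The spectral measures are supported in $[-C_0,C_0]$, so weak convergence follows. If $L<1/2$, Theorem 11(a) keeps the spectrum of $E$ away from $-1$, so the limit also holds at $z=1$. ∎

### F. Proof of Theorem 12

**1) Counting pairs.** For $1\le s\le d-m$, the indices $j\le m$ with $q\mid j+s$ show that $r_s\ge\lfloor m/q\rfloor$. If also $s\ge m$ and $q\nmid s$, there are no other pairs. Then $r_s=(1+o(1))m/q$ uniformly, because either $m=q$ or $m/q\to\infty$. These two conditions exclude at most $2m$ lags. For $s>d-m$, we have $r_s\ge\lceil(d-s)/q\rceil$.

All exceptional lags together therefore contribute $O(q\log d)$ to $\sum_s1/r_s$. Hence $\phi=\phi(R_\alpha)\sim q^2$, and
$$\sum_{s=1}^{d-1}\big(r_s^{-1/2}-\sqrt{q/m}\big)^2=o(\phi). \tag{22}$$

**2) Gaussian replacement.** The entries of $\dot x$ are independent and centered, with variance $g=\sigma^2+\Delta^2/4$. The diagonal of $\hat T-T$ tends to zero. The rest of this matrix is $\frac1n\sum_lZ_l$, where the $Z_l$ are independent centered Toeplitz matrices. Their entries at distinct lags $s\ge1$ are uncorrelated and have variances $g^2/r_s$.

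By (5) with one sample, $\|Z_l\|$ has $L^3$ norm at most $C\sqrt\phi\log d$. By (6), the same holds for a Gaussian Toeplitz matrix with the same covariances. Replace the $Z_l$ by such matrices, one at a time. By (20), the total change in $\mathbb E\Psi(\pm\frac1n\sum_lZ_l)$ is at most
$$C'n\beta^2\Big(\frac{\sqrt\phi\log d}n\Big)^3\le C'\phi^{-1/2}\log^5d\longrightarrow0.$$

It remains to consider the Toeplitz matrix with entries $gz_s/\sqrt{nr_s}$ for $s\ge1$, where the $z_s$ are independent standard Gaussian variables. By (6) and (22), it differs by $o(1)$ in norm from $g\sqrt{q/(mn)}\operatorname{Toep}(z)$. Since $dq/m=q^2\sim\phi$, the theorem of Sen and Virág shows that its extreme eigenvalues tend to $\pm c_{\rm SV}\,g\sqrt{2L}$. ∎
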